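# On the matrix–vector complexity of pseudospectra with applications to large eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a complex matrix of order $n$ and norm at most one that is accessible only through products with $A$ and $A^{\mathrm H}$. We show that in the worst case $\Theta(\epsilon^{-3}\log n)$ products are necessary and sufficient to find a set that contains the eigenvalues of $A$ and lies in its $\epsilon$-pseudospectrum, provided $\epsilon$ is below an absolute constant and $n$ exceeds a fixed power of $1/\epsilon$. The lower bound holds for all adaptive randomized algorithms in exact arithmetic. It is attained by running Golub–Kahan–Lanczos bidiagonalization separately at each point of a grid, whereas for normal matrices $O(\epsilon^{-1}\log n)$ products suffice. Under the same restrictions, the lower bound applies to any algorithm that computes all the eigenvalues with backward error $\epsilon$. The difficulty is already present in deciding whether a given list of points contains a simple, well-conditioned eigenvalue.

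**Key words.** pseudospectrum, singular value decomposition, bidiagonalization, large eigenproblem, matrix–vector complexity.

**AMS subject classifications.** 15A18, 65F15, 65Y20, 68Q17.

## 1. Introduction

O'Leary and Stewart [10] proposed to improve an approximate eigenvalue $\tau$ of a matrix $A$ of order $n$ by the following step.

$$
\begin{array}{ll}
1. & \text{Approximate the right and left singular vectors } v \text{ and } w \text{ that belong}\\
 & \text{to the smallest, or inferior, singular value of } A-\tau I.\\
2. & \text{Replace } \tau \text{ by } w^{\mathrm H}Av/w^{\mathrm H}v.
\end{array}\tag{1.1}
$$

Their motive was the large eigenproblem. The first step can be carried out by Golub–Kahan–Lanczos (GKL) bidiagonalization [6], which works with the Krylov sequence

$$
b,\quad [(A-\tau I)^{\mathrm H}(A-\tau I)]b,\quad [(A-\tau I)^{\mathrm H}(A-\tau I)]^2b,\quad\ldots.\tag{1.2}
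$$

They hoped that the subspaces so generated could be kept and made to serve for other eigenvalues as well. However, unlike the space of Arnoldi's method, the span of (1.2) changes with $\tau$. One is thus led to ask how much of the work done at one shift can be saved at another.

The same question governs the computation of the pseudospectrum [13]

$$
\Lambda_\epsilon(A)=\{\tau:\sigma_{\min}(A-\tau I)\le\epsilon\}.
$$

If $\|A\|\le1$ and $n\ge1/\epsilon$, the GKL method with a random start finds one inferior singular value to within $\epsilon$ in $O(\epsilon^{-1}\log n)$ products (cf. [8]). A grid of mesh $\epsilon$ therefore costs $O(\epsilon^{-3}\log n)$ products. Many devices have been proposed for sharing this work, among them continuation [2], projection on an Arnoldi space [12], and reduced bases [9].¹

In this paper we show that in the worst case no device based on products with $A$ and $A^{\mathrm H}$ saves more than a constant factor.

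By an *algorithm* we mean a procedure that repeatedly chooses a vector $x$ and receives $Ax$ or $A^{\mathrm H}x$. It may use random numbers, exact arithmetic, unlimited storage, and any Borel measurable rules. It must be correct with probability at least $2/3$ for every admissible complex matrix. Its *cost* is the largest number of products it can take.

Let $\Lambda(A)$ be the spectrum of $A$. We call $\mathcal Z$ an *$\epsilon$-enclosure on* $\mathcal S\subset\mathbb C$ if

$$
\Lambda(A)\cap\mathcal S\subset\mathcal Z\subset\Lambda_\epsilon(A).\tag{1.3}
$$

Thus $\mathcal Z$ must miss no eigenvalue in $\mathcal S$, and each of its points must be an eigenvalue of a matrix within $\epsilon$ of $A$.

Suppose that $\|A\|\le1$, that $\epsilon$ is below an absolute constant, and that $n$ exceeds a fixed power of $1/\epsilon$. We will prove the following.

- If $\mathcal S$ is a nonempty subset of the disk $|\tau|\le\frac12$, and $m$ is the least number of disks of radius $\epsilon$ that cover it, then an $\epsilon$-enclosure on $\mathcal S$ costs $\Theta(m\epsilon^{-1}\log n)$ products.
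- An $\epsilon$-enclosure of the whole spectrum costs $\Theta(\epsilon^{-3}\log n)$ products.
- Computing all the eigenvalues with backward error $\epsilon$ costs $\Omega(\epsilon^{-3}\log n)$ products, even if multiplicities are not required.

The closest earlier lower bounds are those of Simchowitz, El Alaoui, and Recht [11] and Bakshi and Narayanan [1] for dominant eigenvectors, and of Dereziński, Epperly, and Meyer [5] for linear systems when both kinds of product are allowed. Roughly speaking, they show that one Lanczos run is needed for each vector requested. Their hard instances are symmetric. For such matrices, and indeed for all normal matrices, a single Krylov sequence of length $O(\epsilon^{-1}\log n)$ gives the entire pseudospectrum (Theorem 7.1). Here we must show that as many as $\epsilon^{-2}$ runs can be needed to produce a single bit. We take from [11] the use of likelihood ratios for a planted vector, and from [4, 5] the use of a hidden random rotation.

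The argument is arranged as follows. In §2 we construct a matrix whose shifts by given points $\tau_j$ behave like $H+F_j$, where $H$ is unknown and the small matrices $F_j$ are at our disposal. In §3 we describe a spectrum for $H$ that makes its null space slow to emerge. In §4 we show that $m$ tests on this null space cost $m$ times as much as one. The main theorems follow in §5 and are discussed in §6. An appendix contains the upper bounds.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The letters $c$ and $C$ stand for positive absolute constants, which may change from one occurrence to the next.

¹ Koutis [7] arrives at the iteration (1.1) from the side of pseudospectra.

## 2. Independence of separated shifts

Throughout this section $0<\epsilon\le\frac12$, and $\tau_1,\ldots,\tau_m$ satisfy

$$
|\tau_j|\le\tfrac12,\qquad |\tau_j-\tau_k|\ge\epsilon\quad(j\ne k).\tag{2.1}
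$$

We first construct a resolvent that tells these points apart. It is important that the constants do not depend on $m$.

**Lemma 2.1.** *There are a matrix $B$ of order at most $C\epsilon^{-2}$, a vector $b$, and matrices $E_0$ and $E_1$ with $m$ rows, such that $x(\tau)=(B-\tau I)^{-1}b$ satisfies*

$$
E_0x(\tau_j)=e_j,\quad E_0x'(\tau_j)=0,\quad E_1x(\tau_j)=0,\quad E_1x'(\tau_j)=e_j\tag{2.2}
$$

*for every $j$. Moreover,*

$$
\|B\|,\ \|b\|,\ \|E_0\|,\ \|x(\tau_j)\|\le C,\qquad \|E_1\|\le C\epsilon,\qquad \|(B-\tau_jI)^{-1}\|\le C/\epsilon .
$$

*Proof.* Let $h=\epsilon/K$, where $K\ge20$ will be fixed at the end. Until then no constant depends on $K$. Let $2^r$ be the least power of two not less than $1/h$, and let $\mathcal L$ be the set of Gaussian integers whose real and imaginary parts lie in $[-2^r,2^r)$. On functions $u:\mathcal L\to\mathbb C$ we use the discrete Sobolev norm

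$$
\|u\|_*^2=h\sum_a|u_a|^2+\sum_{a\ne a'}\frac{|u_a-u_{a'}|^2}{|a-a'|^3}.
$$

It comes from an inner product, and the matrices of the lemma will be taken with respect to an orthonormal basis.

By the Cauchy inequality, the means of $u$ over nested dyadic squares of sides $2^i$ and $2^{i+1}$ differ by at most $C2^{-i/2}\|u\|_*$. The mean over $\mathcal L$ has modulus at most $\|u\|_*$. Summing over $i$, we get $\max_a|u_a|\le C\|u\|_*$. Hence pointwise products satisfy

$$
\|uw\|_*\le C\|u\|_*\|w\|_*.\tag{2.3}
$$

Let $t_j=\tau_j/h$, and let $a_j$ be a Gaussian integer nearest $t_j$. The $t_j$ are at least $K$ apart, and $a_j,\ldots,a_j+4\in\mathcal L$. Set $\lambda_a=a+1$ if $a$ is one of the $a_j$, and $\lambda_a=a$ otherwise. With $\langle a\rangle=1+|a|$ we have

$$
|h\lambda_a|\le C,\qquad|\lambda_a-\lambda_{a'}|\le2|a-a'|,\qquad|\lambda_a-t_j|\ge c\langle a-a_j\rangle .
$$

Let $B$ be multiplication by $h\lambda$, and let $b$ be the constant function $h$. Then $\|b\|_*\le C$. For each $a$,

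$$
\sum_{a'\ne a}\frac{|h\lambda_a-h\lambda_{a'}|^2}{|a-a'|^3}\le4h^2\sum_{a'\ne a}\frac1{|a-a'|}\le Ch,
$$

and it follows that $\|Bu\|_*\le C\|u\|_*$.

The vector $x_j=x(\tau_j)$ is the function $1/(\lambda-t_j)$, and $x'(\tau_j)=x_j^2/h$. We have

$$
\|x_j\|_*^2\le Ch\log(1/h)+C\sum_{a\ne a'}\langle a-a_j\rangle^{-2}|a-a'|^{-1}\langle a'-a_j\rangle^{-2}\le C,
$$

by Young's convolution inequality with exponents $\frac65,3,\frac65$. Since $(B-\tau_jI)^{-1}$ is multiplication by $x_j/h$, its norm is at most $C/h$ by (2.3).

To construct $E_0$ and $E_1$, let $E$ map $u$ to the $2m$ second differences

$$
\tfrac12(u_{a_j+1}-2u_{a_j+2}+u_{a_j+3}),\qquad\tfrac12(u_{a_j+2}-2u_{a_j+3}+u_{a_j+4}).
$$

Then $\|E\|\le C$. Partition $M=E\,(x_1\ \ x_1^2\ \cdots\ x_m\ \ x_m^2)$ into blocks of order two. With $z_i=a_j+i-t_k$ for $i=1,2,3,4$, its $(j,k)$ block is

$$
\begin{pmatrix}(z_1z_2z_3)^{-1}&0\\0&(z_2z_3z_4)^{-1}\end{pmatrix}
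\begin{pmatrix}1&z_1^{-1}+z_2^{-1}+z_3^{-1}\\1&z_2^{-1}+z_3^{-1}+z_4^{-1}\end{pmatrix}.
$$

If $j=k$, then $\frac12\le|z_i|\le5$ and the determinant is $-3(z_1z_2z_3z_4)^{-2}$, so the block has a bounded inverse. If $j\ne k$, its norm is at most $C|t_j-t_k|^{-3}$. By the separation of the $t_j$, these norms sum to at most $CK^{-3}$ along any block row or column. We can therefore fix $K$ so that $\|M^{-1}\|\le C$. Take for $E_0$ the odd rows of $M^{-1}E$, and for $E_1$ the even rows multiplied by $h$. $\square$

We now use the lemma to attach an arbitrary small matrix to each shift.

**Theorem 2.2.** *Let $F_1,\ldots,F_m$ be of order $d$ with $\|F_j\|\le\epsilon$. There are an integer $\nu\le C\epsilon^{-2}$, independent of $d$, and a matrix $A_0$ of order $\nu d$ with the following property. Let $H$ be of order $d$ with $\|H\|\le2$, and form $A$ by adding $H$ to one fixed block of $A_0$. Then $\|A\|\le C$. For $|\tau-\tau_j|\le c\epsilon$ there is a matrix $\Sigma(\tau)$, having the same nullity as $A-\tau I$, such that*

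$$
\|\Sigma(\tau)-(H+F_j)-(\tau-\tau_j)I\|\le C|\tau-\tau_j|^2/\epsilon\tag{2.4}
$$

*and*

$$
\sigma_{\min}(A-\tau I)\ge c\min\{\epsilon,\sigma_{\min}(\Sigma(\tau))\}.\tag{2.5}
$$

*Proof.* Let $\ell$ be the least integer with $(3/4)^\ell\le\epsilon$. Write $\mathbf B$, $\mathbf b$, and $\mathbf x(\tau)$ for the Kronecker products of $B$, $b$, and $x(\tau)$ with $I_d$. Set

$$
G=\sum_j E_0^{\mathrm T}e_je_j^{\mathrm T}E_0\otimes(F_j+\tau_j^\ell I)+\sum_j(1+\ell\tau_j^{\ell-1})E_0^{\mathrm T}e_je_j^{\mathrm T}E_1\otimes I .
$$

Each sum factors through a block diagonal matrix, so that $\|G\|\le C\epsilon$.

The matrix $A$ acts on vectors $(u_1,\ldots,u_\ell,f,g)$. It is defined by requiring that the corresponding components of $(A-\tau I)(u_1,\ldots,u_\ell,f,g)$ be

$$
\begin{array}{l}
u_{i+1}-\tau u_i\qquad(i<\ell),\\
Hu_1+\mathbf b^{\mathrm T}g-\tau u_\ell,\\
(\mathbf B-\tau I)f-\mathbf bu_1,\\
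(\mathbf B^{\mathrm T}-\tau I)g-Gf.
\end{array}\tag{2.6}
$$

Clearly $\|A\|\le C$.

If $|\tau-\tau_j|\le c\epsilon$, then $|\tau|\le\frac34$, and a Neumann series gives $\|(B-\tau I)^{-1}\|\le C/\epsilon$ and $\|x(\tau)\|\le C$. On this disk the function

$$
\Sigma(\tau)=H-\tau^\ell I+\mathbf x(\tau)^{\mathrm T}G\,\mathbf x(\tau)
$$

is analytic and is within $C\epsilon$ of $H$. By (2.2), $\Sigma(\tau_j)=H+F_j$ and $\Sigma'(\tau_j)=I$. Cauchy's estimate gives (2.4) on the disk of half the radius.

Let $s$ be the norm of the vector (2.6). Its first and third lines show that

$$
(u_i)_{i=1}^\ell=(\tau^{i-1}u_1)_{i=1}^\ell+O(s),\qquad f=\mathbf x(\tau)u_1+O(s/\epsilon).
$$

Since $\mathbf b^{\mathrm T}(\mathbf B^{\mathrm T}-\tau I)^{-1}=\mathbf x(\tau)^{\mathrm T}$, the fourth line gives

$$
\|g\|\le C(\|u_1\|+s/\epsilon),\qquad\mathbf b^{\mathrm T}g=\mathbf x(\tau)^{\mathrm T}G\,\mathbf x(\tau)u_1+O(s).
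$$

The second line now yields $\|\Sigma(\tau)u_1\|\le Cs$. The norm of $(u_1,\ldots,u_\ell,f,g)$ is at most $C(\|u_1\|+s/\epsilon)$, and (2.5) follows.

Finally, each $u_1$ has exactly one extension that annihilates the first, third, and fourth lines. For this extension the second line is $\Sigma(\tau)u_1$. Hence the nullities agree. $\square$

Note that a product with $A$ or $A^{\mathrm H}$ can be formed from a single product with $H$ or $H^{\mathrm H}$, however large $m$ may be.

## 3. A null space that emerges slowly

Let $0<\epsilon\le\frac1{25}$, let $L\ge1/\epsilon$ be an integer, and set

$$
\rho=1-\epsilon,\qquad\gamma=\sqrt{20\epsilon}\le\rho .
$$

Let $J$ be the symmetric tridiagonal matrix with rows numbered $0,\ldots,2L$ whose diagonal is zero and whose off-diagonal is

$$
\gamma,\ 1,\ \rho,\ 1,\ \rho,\ \ldots,\ \rho,\ 1 .
$$

It has a null vector $y$ with $y_0=1$, $y_{2i}=(-1)^i\gamma\rho^{i-1}$ for $i\ge1$, and zero odd components. Let $\theta_0=0,\theta_1,\ldots,\theta_{2L}$ be its eigenvalues, which are simple. Let $w_l$ be the square of the leading component of the unit eigenvector for $\theta_l$, so that $\sum_l w_l=1$.

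**Lemma 3.1.** *We have $\frac1{12}\le w_0\le\frac19$. For $l\ne0$ we have $\epsilon\le|\theta_l|\le2$ and $w_l\ge cL^{-4}$.*

*Proof.* The first statement follows from

$$
w_0^{-1}=\|y\|^2=1+20(1-\rho^{2L})/(2-\epsilon)
$$

and $\rho^{2L}\le e^{-2}$.

Up to sign, the other eigenvalues are the singular values of the $L\times(L+1)$ block of $J$ that maps even components to odd ones. Deleting its first column leaves a bidiagonal matrix with $1$ on the diagonal and $\rho$ below it. Hence $|\theta_l|\ge1-\rho$. By Gerschgorin's theorem $|\theta_l|\le1+\rho$.

Let $u$ be the eigenvector for $\theta_l$ with $u_0=1$. Then $|u_1|,\ldots,|u_4|\le C/\gamma$. The equation $J^2u=\theta_l^2u$ gives

$$
u_{i+2}=2tu_i-u_{i-2}\quad(3\le i\le2L-2),\qquad t=\frac{\theta_l^2-1-\rho^2}{2\rho}\in[-1,1].
$$

Solutions of this recurrence grow at most linearly. Thus $w_l^{-1}=\|u\|^2\le CL^3/\gamma^2\le CL^4$. $\square$

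The next lemma allows many starting vectors, whose Krylov sequences may be combined in any way. It says that the total progress toward their null components is still only $O(\epsilon)$ for each product.

**Lemma 3.2.** *Let $N\le L$, $\mathbf J=J\otimes I_N$, and $\mathbf y=(y-e_0)\otimes I_N$. Let $\mathcal K_0=e_0\otimes\mathbb C^N$, and for $t=1,\ldots,N$ let*

$$
\mathcal K_t=\mathcal K_{t-1}+\operatorname{span}\{\mathbf Js_t\},\qquad s_t\in\mathcal K_{t-1}.
$$

*Then the orthogonal projector $P$ onto $\mathcal K_N$ satisfies $\|P\mathbf y\|_{\mathrm F}^2\le20\epsilon N$.*

*Proof.* Regard vectors as having blocks in $\mathbb C^N$ numbered $0,\ldots,2L$. Let $\mathcal H$ be the space of vectors supported on the blocks $2,4,\ldots,2L$. Let $\mathsf S$ be the backward shift on $\mathcal H$, so that $(\mathsf Sf)_{2i}=f_{2i+2}$ and $(\mathsf Sf)_{2L}=0$.

We construct $\mathsf S$-invariant subspaces $\mathcal N_t\subset\mathcal H$, of dimension at most $t$ and supported on blocks numbered at most $2t$, such that

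$$
\mathcal K_t\subset(\mathcal K_0+\mathcal N_t)+\mathbf J(\mathcal K_0+\mathcal N_t).\tag{3.1}
$$

Start with $\mathcal N_0=\{0\}$. Given $\mathcal N_{t-1}$, write $s_t=u+\mathbf Ju'$ with $u,u'\in\mathcal K_0+\mathcal N_{t-1}$, and write $u'=e_0\otimes a+f$ with $f\in\mathcal N_{t-1}$. Modulo $\mathcal K_0$,

$$
\mathbf J^2u'=(1+\rho^2)f+\rho\mathsf Sf+f^+,\qquad f^+=\gamma e_2\otimes a+\rho\mathsf S^{\mathrm H}f .
$$

Since $\mathsf Sf^+=\rho f$, the space $\mathcal N_t=\mathcal N_{t-1}+\operatorname{span}\{f^+\}$ has the required properties.

The columns of $\mathbf y$ lie in $\mathcal H$, which is orthogonal to $\mathcal K_0$ and to the odd blocks. By (3.1) it is therefore enough to bound their projections onto $\mathcal N=\mathcal N_N$. Let $T$ be the restriction of $-\rho\mathsf S$ to $\mathcal N$. For $f\in\mathcal N$,

$$
\mathbf y^{\mathrm H}f=-\gamma\,[(I-T)^{-1}f]_2\qquad\text{and}\qquad\|f_2\|^2\le\|f\|^2-\|Tf\|^2 .
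$$

Summing over an orthonormal basis of $\mathcal N$, we get

$$
\begin{aligned}
\|P\mathbf y\|_{\mathrm F}^2&\le\gamma^2\operatorname{tr}\big[(I-T)^{-\mathrm H}(I-T^{\mathrm H}T)(I-T)^{-1}\big]\\
&=\gamma^2\operatorname{tr}\big[(I-T)^{-1}+(I-T)^{-\mathrm H}-I\big].
\end{aligned}
$$

Because $T$ is nilpotent, the last trace is $\dim\mathcal N\le N$. $\square$

## 4. Detection of a null vector

We now ask whether the null space of a Hermitian matrix meets one of $m$ known subspaces.

Let $m'$ be the least power of two exceeding $m$, and let $d$ be a multiple of $m'$. Take $m$ nonconstant rows of the Sylvester–Hadamard matrix of order $m'$, repeat each $d/m'$ times, and use them as the diagonals of diagonal matrices $U_1,\ldots,U_m$. Then

$$
U_j^2=I,\qquad\operatorname{tr}U_j=0,\qquad\operatorname{tr}U_jU_k=0\quad(j\ne k).\tag{4.1}
$$

Define

$$
P_j=\tfrac12(I+U_j),\qquad F_j=\mathrm i\epsilon(I-P_j).
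$$

**Theorem 4.1.** *There is an absolute constant $C_0$ for which the following holds. Let $0<\epsilon\le\frac1{25}$, and let $d\ge(m/\epsilon)^{C_0}$ be a multiple of $m'$. Suppose that a Hermitian matrix $H$ of order $d$ with $\|H\|\le2$ is known to satisfy one of these conditions.*

(I) *For some $j$ there is a unit vector $v$ with $Hv=F_jv=0$, and $\|(H+F_j)x\|\ge10^{-4}\epsilon\|x\|$ for all $x\perp v$.*

(II) *For every $j$, $\sigma_{\min}(H+F_j)\ge10^{-4}\epsilon$.*

*Any algorithm that decides which condition holds has cost greater than $10^{-6}m\epsilon^{-1}\log d$.*

The proof occupies the rest of this section. Set

$$
N=\lfloor10^{-6}m\epsilon^{-1}\log d\rfloor,\qquad L=\lceil m\epsilon^{-1}\log d\rceil .
$$

By increasing $C_0$ we can make $d$ as large as we please and any fixed power of $L$ less than $d^{1/100}$. We will do so without comment. We write $X\approx Y$ when $\|X-Y\|\le L^Cd^{-1/3}$, where $C$ does not depend on $C_0$.

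Let $D$ be a diagonal matrix of order $d$ in which the number $\theta_l$ of §3 has multiplicity $d_l$, where $|d_l-w_ld|\le1$. Let $\Pi_l$ be the corresponding spectral projector. By Lemma 3.1, every $d_l$ is positive and $d/13\le d_0\le d/8$.

We take $H=ODO^{\mathrm H}$, with the unitary matrix $O$ drawn from one of two distributions.

- Under $\mathbf P_0$, the matrix $O$ is Haar distributed.
- Under $\mathbf P_*$, we choose $j$ uniformly, a uniform unit vector $v$ in the range of $P_j$, and an independent uniform unit vector $v'$ in the null space of $D$. Then $O$ is uniform subject to $Ov'=v$.

**Lemma 4.2.** *With probability at least $0.99$, condition* (II) *holds under $\mathbf P_0$. The same is true of condition* (I) *under $\mathbf P_*$.*

*Proof.* Let $a=\frac1{25}$. Under $\mathbf P_0$, for a fixed unit vector $x$, the quantity $\|(I-P_j)Ox\|^2$ has the beta distribution with parameters $d/2,d/2$. It is at most $(2a)^2$ with probability at most $2^d(2a)^d$. The unit sphere of the null space of $D$ has an $a$-net of at most $(3/a)^{d/4}$ points. Hence, except with probability at most $(768a^3)^{d/4}\le2^{-d}$,

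$$
\|(I-P_j)x_0\|\ge a\|x_0\|\quad\text{whenever }Hx_0=0.\tag{4.2}
$$

Assume (4.2), and let $x$ be a unit vector with $\|(H+F_j)x\|=s\epsilon$, where $s\le1$. The imaginary part of $x^{\mathrm H}(H+F_j)x$ shows that $\|(I-P_j)x\|\le\sqrt s$. Hence $\|Hx\|\le2\epsilon\sqrt s$. By Lemma 3.1, $x$ is within $2\sqrt s$ of its projection $x_0$ onto the null space of $H$. Now (4.2) gives $a(1-2\sqrt s)\le3\sqrt s$, so that $s\ge77^{-2}>10^{-4}$. A union bound over $j$ proves the first assertion.

Under $\mathbf P_*$ we have $Hv=F_jv=0$, and $O$ is a uniform isometry from $v'^\perp$ onto $v^\perp$. The same argument applies in $v^\perp$, the beta parameters now being $d/2$ and $d/2-1$. $\square$

Fix a deterministic algorithm that takes $N$ products $Hx_1,\ldots,Hx_N$. We record what it learns by building orthonormal vectors $q_1,\ldots,q_{2N}$ together with $r_i=O^{\mathrm H}q_i$. The $t$th product is processed in two steps.

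1. Choose a unit vector $q_{2t-1}$, orthogonal to its predecessors, so that $x_t\in\operatorname{span}\{q_1,\ldots,q_{2t-1}\}$. Reveal $r_{2t-1}=O^{\mathrm H}q_{2t-1}$. This determines $\hat x_t=O^{\mathrm H}x_t$.
2. Orthonormalize $D\hat x_t$ against $r_1,\ldots,r_{2t-1}$ to get $r_{2t}$. Reveal $q_{2t}=Or_{2t}$. This determines $Hx_t$.

Choices are made by fixed rules. If $D\hat x_t$ already lies in the span of $r_1,\ldots,r_{2t-1}$, then $Hx_t$ is already determined, and in step 2 we replace $\hat x_t$ by the first $r_i$ for which $Dr_i$ is not in that span. Such an $r_i$ almost surely exists, since $r_1$ generates an invariant subspace of dimension $2L+1$.

We call $Q=(q_1\ \cdots\ q_{2N})$ and $R=(r_1\ \cdots\ r_{2N})$ the *record*. Under $\mathbf P_0$, induction and the invariance of Haar measure show that at each stage $O$ is conditionally uniform subject to the relations $Or_i=q_i$ revealed so far (cf. [5, Theorem 3.1]). In particular, each revealed vector is uniform on the unit sphere orthogonal to its predecessors.

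Define

$$
S_j=2Q^{\mathrm H}P_jQ,\qquad\Omega=(d/d_0)R^{\mathrm H}\Pi_0R .
$$

The next lemma contains the reason that the tests cannot share their work.

**Lemma 4.3.** *With $\mathbf P_0$-probability at least $0.99$, the record has the following property for at least $0.99m$ values of $j$. If $\|S-S_j\|\le d^{-1/3}$ and $0\le s\le1$, then $\Delta(s)=I-s(\Omega-I)(S-I)$ satisfies*

$$
\|\Delta(s)^{-1}\|\le d^{1/50},\qquad|\det\Delta(s)-1|\le d^{-1/5}.\tag{4.3}
$$

*Proof.* Let $V=(d/d_0)\Pi_0-I$, so that $\operatorname{tr}V=0$ and $\|V\|\le13$. We may generate $r_{2t-1}$ and $q_{2t}$ by orthonormalizing vectors $z_t$ and $g_t$ against their respective predecessors, where the $z_t$ and $g_t$ are independent complex Gaussian vectors with covariance $I/d$.

If $z$ is such a vector and is independent of $X$ and $u$, then, conditionally on $X$ and $u$,

$$
\mathbf E|z^{\mathrm H}Xz-d^{-1}\operatorname{tr}X|^2\le\|X\|^2/d,\qquad\mathbf E|u^{\mathrm H}z|^2=\|u\|^2/d .
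$$

Apply Chebyshev's inequality at level $d^{-1/3}$ to each of the at most $L^C$ inner products involved below. In view of (4.1) and Lemma 3.1, the following statements hold with probability at least $1-L^Cd^{-1/3}\ge0.99$.

- (a) $q_{2t}\approx g_t$ and $r_{2t-1}\approx z_t$.
- (b) $q_{2t}^{\mathrm H}U_jq_i\approx0$ for $i\le2t$, and $r_{2t-1}^{\mathrm H}Vr_i\approx0$ for $i\le2t-1$.
- (c) The Gram matrix of the $mN$ vectors $U_jg_t$ is $\approx I$.
- (d) The Gram matrix of the $(2L+1)N$ vectors $w_l^{-1/2}\Pi_lz_t$ is $\approx I$.

Assume these statements. Permute the columns of $Q$ and $R$ so that the odd ones come first. By (b),

$$
S_j-I=Q^{\mathrm H}U_jQ\approx\begin{pmatrix}X_j&T_j^{\mathrm H}\\T_j&0\end{pmatrix},\qquad
\Omega-I=R^{\mathrm H}VR\approx\begin{pmatrix}0&Y\\Y^{\mathrm H}&W\end{pmatrix},\tag{4.4}
$$

where $T_j$ is strictly upper triangular, $Y$ is upper triangular, and all blocks have norm at most $C$. The $(t,t')$ element of $T_j$ is $\approx(U_jg_t)^{\mathrm H}q_{2t'-1}$. Hence by (c),

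$$
\Big\|\sum_jT_j^{\mathrm H}T_j\Big\|\le2.\tag{4.5}
$$

We next bound $Y$. Let $u_l$ be the unit eigenvector of $J$ for $\theta_l$ whose leading component is $\sqrt{w_l}$, and define a linear map $\Phi$ by

$$
\Phi(u_l\otimes e_t)=w_l^{-1/2}\Pi_lz_t .
$$

Then $\Phi\mathbf J=D\Phi$ and $\Phi(e_0\otimes e_t)=z_t$. By (d), $\Phi^{\mathrm H}\Phi\approx I$.

By induction on $t$, the vectors $r_1,\ldots,r_{2t}$ lie in $\Phi\mathcal K_t$ for a sequence of spaces of the kind considered in Lemma 3.2. Thus $R=\Phi\Xi$, where the columns of $\Xi$ lie in $\mathcal K_N$ and $\Xi^{\mathrm H}\Xi\approx I$.

Let $Z=(z_1\ \cdots\ z_N)$. Since $u_0=\sqrt{w_0}\,y$, we have $VZ\approx\Phi\mathbf y$, and so $R^{\mathrm H}VZ\approx\Xi^{\mathrm H}\mathbf y$. By (a), $Y^{\mathrm H}$ is $\approx$ a submatrix of $R^{\mathrm H}VZ$. Lemma 3.2 now gives $\|Y\|_{\mathrm F}^2\le20\epsilon N+1$. Together with (4.5), this yields

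$$
\sum_j\|T_jY\|_{\mathrm F}^2\le40\epsilon N+2.\tag{4.6}
$$

Consequently, for at least $0.99m$ values of $j$,

$$
\|T_jY\|_{\mathrm F}^2\le0.004\log d+200 .
$$

Fix such a $j$. We use Carleman's inequality [3] in the following form: if $G$ is strictly upper triangular, then

$$
\|(I-G)^{-1}\|^2\le\exp(1+\|G\|_{\mathrm F}^2).\tag{4.7}
$$

To verify it, note that the singular values $\sigma_1\ge\cdots\ge\sigma_N$ of $I-G$ have product one, and their squares sum to $N+\|G\|_{\mathrm F}^2$. Hence $\sigma_N^{-2}=\prod_{i<N}\sigma_i^2\le\exp\sum_{i<N}(\sigma_i^2-1)$, which gives (4.7).

By (4.4),

$$
\Delta(s)\approx\tilde\Delta=\begin{pmatrix}I-sYT_j&0\\-s(Y^{\mathrm H}X_j+WT_j)&(I-sT_jY)^{\mathrm H}\end{pmatrix}.
$$

Both $YT_j$ and $T_jY$ are strictly upper triangular, so that $\det\tilde\Delta=1$. From (4.7) and the identity $(I-sYT_j)^{-1}=I+sY(I-sT_jY)^{-1}T_j$ we get

$$
\|\tilde\Delta^{-1}\|\le C\exp\|T_jY\|_{\mathrm F}^2\le d^{1/100}.
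$$

Thus $\|\tilde\Delta^{-1}\Delta(s)-I\|\le d^{-0.3}$. As the order of these matrices is $2N\le d^{1/100}$, both parts of (4.3) follow. $\square$

The distribution $\mathbf P_*$ is singular with respect to $\mathbf P_0$, so we smooth it before forming a likelihood ratio. Let $0<\eta\le\frac14d^{-1/3}$. Let $\Theta$ be an independent random unitary matrix that has a continuous density supported in $\|\Theta-I\|\le\eta$. Denote by $\mathbf P_{j,\eta}$ the distribution of $\Theta O$ when $O$ is drawn from $\mathbf P_*$ with the index $j$ fixed.

**Lemma 4.4.** *If the record and the index $j$ have the property in Lemma 4.3, then the likelihood ratio of the record under $\mathbf P_{j,\eta}$ relative to $\mathbf P_0$ is at least $0.99$.*

*Proof.* Let $k=2N$. For $p>k$, take the first $k$ components of a uniform unit vector in $\mathbb C^p$ and multiply them by $\sqrt p$. The result has density

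$$
f_p(\xi)=\pi^{-k}\Big(1-\frac{\|\xi\|^2}p\Big)_+^{p-k-1}\prod_{i=1}^k\Big(1-\frac ip\Big).
$$

If $p\ge d/13$ and $\|\xi\|^2\le d^{1/10}$, then

$$
f_p(\xi)=\big(1+O(d^{-1/2})\big)\pi^{-k}e^{-\|\xi\|^2}.\tag{4.8}
$$

The vector $\Theta v$ has a continuous density $\varphi$ with respect to the uniform distribution on the sphere. The density of $\mathbf P_{j,\eta}$ with respect to $\mathbf P_0$ is $\mathbf E_{v'}\varphi(Ov')$. The likelihood ratio of the record is the conditional expectation of this density, given the record, under $\mathbf P_0$.

Given the record and $v'$, the vector $Ov'$ is uniform among the unit vectors $u$ satisfying $\sqrt d\,Q^{\mathrm H}u=\zeta$, where $\zeta=\sqrt d\,R^{\mathrm H}v'$. Let $\bar\varphi(\zeta)$ be the mean of $\varphi$ over these vectors. Since $\zeta$ is distributed as $\Omega^{1/2}\xi$, with $\xi$ having density $f_{d_0}$, the likelihood ratio is

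$$
\int\bar\varphi(\Omega^{1/2}\xi)f_{d_0}(\xi)\,d\xi.\tag{4.9}
$$

Now hold $Q$ fixed and let $S=2Q^{\mathrm H}\Theta P_j\Theta^{\mathrm H}Q$. We have $\|S-S_j\|\le d^{-1/3}$, and since $k\le d/2$, the matrix $S$ is positive definite for almost every $\Theta$. Computing the density of $\sqrt d\,Q^{\mathrm H}\Theta v$ in two ways, we find that for $\|\zeta\|^2<d$

$$
\bar\varphi(\zeta)f_d(\zeta)\ge\mathbf E_\Theta\frac{f_{d/2}(S^{-1/2}\zeta)}{\det S}.\tag{4.10}
$$

Indeed, equality holds for almost every $\zeta$. The inequality extends to every $\zeta$ because the left side is continuous and, by Fatou's lemma, the right side is lower semicontinuous. (We need every $\zeta$ because $\Omega$ may be singular.)

It is therefore enough to bound from below, for each such $S$, the integral

$$
\int_{\mathcal R}\frac{f_{d_0}(\xi)\,f_{d/2}(S^{-1/2}\Omega^{1/2}\xi)}{\det S\;f_d(\Omega^{1/2}\xi)}\,d\xi,\tag{4.11}
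$$

where $\mathcal R$ is the region in which all three arguments have squared norm at most $d^{1/10}$. By (4.8), the integrand is $1+O(d^{-1/2})$ times

$$
\frac{e^{-\xi^{\mathrm H}\Gamma\xi}}{\pi^k\det S},\qquad\Gamma=I+\Omega^{1/2}(S^{-1}-I)\Omega^{1/2}.
$$

Write $\Delta=\Delta(1)$. Since $I+\Omega(S^{-1}-I)=\Delta S^{-1}$, we have $\det\Gamma\det S=\det\Delta$. The same identity holds with $S$ replaced by the positive definite matrix $I+s(S-I)$ and $\Delta$ by $\Delta(s)$. By (4.3), $\Gamma$ is thus joined to $I$ by a path of nonsingular Hermitian matrices, and so it is positive definite.

It follows that (4.11) equals $(1+O(d^{-1/2}))/\det\Delta$ times the probability that a complex Gaussian vector with covariance $\Gamma^{-1}$ lies in $\mathcal R$. For this vector, the three squared norms that define $\mathcal R$ have means

$$
\operatorname{tr}(S\Delta^{-1}),\qquad\operatorname{tr}(\Delta^{-1}\Omega),\qquad\operatorname{tr}(S\Delta^{-1}\Omega).
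$$

Here we have used the identity $\Omega^{1/2}\Gamma^{-1}\Omega^{1/2}=S\Delta^{-1}\Omega$ and the fact that $\Gamma$ and $\Delta S^{-1}$ have the same eigenvalues. By (4.3) each mean is at most $Ckd^{1/50}\le d^{1/20}$. Markov's inequality shows that the probability is at least $1-3d^{-1/20}$. Since $|\det\Delta-1|\le d^{-1/5}$, the integral is at least $0.99$. $\square$

*Proof of Theorem 4.1.* Let $\mathbf P_\eta$ be the average of the $\mathbf P_{j,\eta}$ over $j$. By Lemmas 4.3 and 4.4, any event $\mathcal E$ determined by the record satisfies

$$
\mathbf P_\eta(\mathcal E)\ge0.99^2\big(\mathbf P_0(\mathcal E)-0.01\big)\ge\mathbf P_0(\mathcal E)-0.03.\tag{4.12}
$$

We must remove the smoothing, although the algorithm need not be continuous. Consider the Borel set of sequences $(x_1,y_1,\ldots,x_N,y_N)$ in which each $x_t$ is the vector the algorithm chooses after receiving $y_1,\ldots,y_{t-1}$, and on which it answers (II). By inner regularity this set has a compact subset $\mathcal C$ that carries all but $0.01$ of its $\mathbf P_0$-probability.

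Let $\mathcal E$ be the set of $O$ for which the run of the algorithm lies in $\mathcal C$. Equivalently, $O\in\mathcal E$ if and only if some member of $\mathcal C$ satisfies $ODO^{\mathrm H}x_t=y_t$ for all $t$. Hence $\mathcal E$ is closed. As $\eta\to0$ the distribution $\mathbf P_\eta$ converges weakly to $\mathbf P_*$, so that $\mathbf P_*(\mathcal E)\ge\limsup\mathbf P_\eta(\mathcal E)$. By (4.12),

$$
\mathbf P_*\{\text{answer (II)}\}\ge\mathbf P_0\{\text{answer (II)}\}-0.04 .
$$

Averaging over the random numbers extends this inequality to randomized algorithms. But for a correct algorithm Lemma 4.2 makes the left side at most $\frac13+0.01$ and the right side at least $0.62$, a contradiction. $\square$

## 5. The cost of pseudospectra and eigenvalues

We now insert the matrices of §4 into the construction of §2.

**Theorem 5.1.** *There are absolute constants $c$ and $C$ for which the following holds. Let $0<\epsilon\le c$ and $n\ge\epsilon^{-C}$. Let $\tau_1,\ldots,\tau_m$ lie in the disk $|\tau|\le c$ and be at least $C\epsilon$ apart. Suppose that a matrix $A$ of order $n$ with $\|A\|\le\frac12$ is known to satisfy one of these conditions.*

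(i) *Some $\tau_j$ is a simple eigenvalue of $A$, and $\sigma_{\min}(A-\tau I)\ge c|\tau-\tau_j|$ for $|\tau-\tau_j|\le\epsilon$.*

(ii) *For every $j$, $\sigma_{\min}(A-\tau_jI)>\epsilon$.*

*Any algorithm that decides which condition holds has cost at least $cm\epsilon^{-1}\log n$.*

*Proof.* Let $\delta\le\frac1{25}$, and let $\tau_1',\ldots,\tau_m'$ satisfy (2.1) with $\delta$ in place of $\epsilon$. Take $H$ and $F_j$ as in Theorem 4.1, also with parameter $\delta$. Theorem 2.2 produces a matrix $A'$ with $\|A'\|\le C_1$, where $C_1$ is absolute. Let $c_1$ be a sufficiently small absolute constant.

If $H$ satisfies (II), then (2.4) and (2.5) give $\sigma_{\min}(A'-\tau_j'I)\ge c_1\delta$ for all $j$.

If $H$ satisfies (I), then the span of $v$ and its orthogonal complement are both invariant under $H+F_j$. Hence

$$
\sigma_{\min}(H+F_j+\zeta I)\ge\min\{|\zeta|,\ 10^{-4}\delta-|\zeta|\}.
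$$

By (2.4) and (2.5), $\sigma_{\min}(A'-(\tau_j'+\zeta)I)\ge c|\zeta|$ for $|\zeta|\le c_1\delta$. The nullity of $A'-\tau_j'I$ is one, and the last inequality shows that the resolvent has a pole of order one at $\tau_j'$. Thus $\tau_j'$ is a simple eigenvalue.

Now take $\tau_j'=2C_1\tau_j$ and $\delta=4C_1\epsilon/c_1$. These choices are permissible if the constants of the theorem are suitably chosen. Let $d$ be the largest multiple of $m'$ with $\nu d\le n$, and let $A$ be the direct sum of $A'/(2C_1)$ and $\frac12I_{n-\nu d}$. Then (I) implies (i), and (II) implies (ii).

Both $\nu$ and $m'$ are $O(\epsilon^{-2})$. Hence, if the exponent in $n\ge\epsilon^{-C}$ is large enough, $d\ge\sqrt n\ge(m/\delta)^{C_0}$. Each product with $A$ or $A^{\mathrm H}$ can be formed from one product with $H$, and the result follows from Theorem 4.1. $\square$

Let $m_\epsilon(\mathcal S)$ be the least number of closed disks of radius $\epsilon$ that cover $\mathcal S$.

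**Theorem 5.2.** *There are absolute constants $c$ and $C$ for which the following holds. Let $0<\epsilon\le c$ and $n\ge\epsilon^{-C}$, and let the admissible matrices be those of order $n$ and norm at most one. For every nonempty subset $\mathcal S$ of the disk $|\tau|\le\frac12$, the least cost of an $\epsilon$-enclosure on $\mathcal S$ is*

$$
\Theta\big(m_\epsilon(\mathcal S)\,\epsilon^{-1}\log n\big).
$$

*The least cost of an $\epsilon$-enclosure on $\mathbb C$, and also that of finding a set between $\Lambda_{\epsilon/2}(A)$ and $\Lambda_\epsilon(A)$, is*

$$
\Theta(\epsilon^{-3}\log n).
$$

*The implied constants are absolute.*

*Proof.* The upper bounds follow from Theorem 7.1. For the lower bound, let $c$ and $C$ be the constants of Theorem 5.1. Cover the disk $|\tau|\le\frac12$ by a bounded number of disks of radius $c$ with centers in it. One of them, with center $\tau_0$ say, contains a part of $\mathcal S$ whose covering number is at least a fixed fraction of $m_\epsilon(\mathcal S)$. Choose in this part a maximal set of points $\tau_0+\tau_j$ that are at least $C\epsilon$ apart. Their number is again at least a fixed fraction of $m_\epsilon(\mathcal S)$.

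Given $A$ as in Theorem 5.1, compute an $\epsilon$-enclosure on $\mathcal S$ for $A+\tau_0I$. By (1.3) it contains one of the points $\tau_0+\tau_j$ in case (i) and none in case (ii). This proves the first lower bound.

Either of the last two tasks provides an $\epsilon$-enclosure on the disk $|\tau|\le\frac12$, whose covering number is at least $\frac14\epsilon^{-2}$. $\square$

A backward stable eigensolver need not produce an enclosure, since it may return nothing near an ill-conditioned eigenvalue. The resolvent bound in condition (i) allows us to treat such solvers too.

**Corollary 5.3.** *There are absolute constants $c$ and $C$ for which the following holds. Let $0<\epsilon\le c$ and $n\ge\epsilon^{-C}$. Suppose that for every $A$ of order $n$ with $\|A\|\le1$ an algorithm returns, with probability at least $2/3$, the set $\Lambda(A+E)$ for some $E$ with $\|E\|\le\epsilon$. Then its cost is at least $c\epsilon^{-3}\log n$.*

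*Proof.* Let $c_2\le1$ be the constant $c$ of Theorem 5.1. Apply that theorem with $\epsilon'=4\epsilon/c_2$ in place of $\epsilon$ and a grid of $\Theta(\epsilon^{-2})$ points.

In case (i), $\sigma_{\min}(A-\tau I)\ge2\epsilon$ on the circle $|\tau-\tau_j|=\epsilon'/2$. No eigenvalue of $A+tE$ can cross this circle for $0\le t\le1$, and so $A+E$ has an eigenvalue inside it.

In case (ii), $\sigma_{\min}(A-\tau I)>\epsilon'/2>\epsilon$ inside every such circle, and so $A+E$ has no eigenvalue there. Thus the output decides between the two cases. $\square$

## 6. Discussion

Theorem 5.2 answers the worst-case form of the question in the introduction. Shifts within a small multiple of $\epsilon$ of one another can share a GKL run, because the inferior singular value is a Lipschitz function of the shift. Beyond this, retaining, combining, or recycling subspaces gains at most a constant factor. The ratio of order at least $\epsilon^{-2}$ between the general and the normal cost is a price of nonnormality.

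It is not a price of ill conditioning in the eigenvalue being sought. In condition (i) the residue of the resolvent at $\tau_j$ has norm at most $1/c$, and this norm is the condition number $\kappa$ of [10].

Nor is there a conflict with the result [10, Theorem 5.1] that singular subspaces approximate the eigenspaces of nearby eigenvalues. Our hard matrices have at least $d_0$ singular values of size $O(\epsilon)$ at every $\tau_j$, arising from the null space of $H$. The singular subspace to which that result would be applied is thus too large to compute. When only a few singular values are small, methods built on (1.1) may well share work effectively.

The inequality (4.6) shows where the cost comes from. The quantity $\|T_jY\|_{\mathrm F}^2$ measures progress on the $j$th shift, and it must reach a multiple of $\log d$ before a planted eigenvalue at that shift becomes visible. A product contributes on average only $O(\epsilon)$ to the sum of these quantities over all shifts.

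The results have limits. Some relation between $n$ and $\epsilon$ is unavoidable, since $n$ products reveal $A$. However, the exponent our proof requires is large, and we have not tried to reduce it. Methods that use the elements of $A$, such as sparse factorizations, lie outside the model. Finally, Corollary 5.3 is only a lower bound. We do not claim that $O(\epsilon^{-3}\log n)$ products suffice to produce the exact spectrum of a single nearby matrix.

## 7. Appendix: Bidiagonalization on a grid

The following bounds rest on the usual Chebyshev analysis of a randomly started Lanczos process (cf. [8]). We include the proof for completeness.

**Theorem 7.1.** *Let $\|A\|\le1$, $0<\epsilon\le\frac12$, and $n\ge1/\epsilon$. Let $\mathcal S$ be a nonempty subset of the disk $|\tau|\le2$. With $O(m_\epsilon(\mathcal S)\epsilon^{-1}\log n)$ products one can compute a function $\tilde\sigma$ that, with probability at least $2/3$, satisfies*

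$$
\sigma_{\min}(A-\tau I)\le\tilde\sigma(\tau)\le\sigma_{\min}(A-\tau I)+\epsilon/2\qquad\text{for all }\tau\in\mathcal S.\tag{7.1}
$$

*If $A$ is known to be normal, $O(\epsilon^{-1}\log n)$ products suffice.*

*Proof.* Choose a maximal set of points of $\mathcal S$ that are at least $\epsilon/8$ apart. Their number $m$ is $O(m_\epsilon(\mathcal S))$ and hence $O(\epsilon^{-2})$. Let $b$ be a uniform unit vector. For a fixed unit vector $v$, the probability that $|v^{\mathrm H}b|^2<t$ is at most $nt$. Thus with probability at least $2/3$, a right inferior singular vector $v$ at each of the $m$ points satisfies $|v^{\mathrm H}b|^2\ge1/(3mn)$.

Fix one of these points $\tau$. Let $\sigma=\sigma_{\min}(A-\tau I)$, $M=(A-\tau I)^{\mathrm H}(A-\tau I)$, and $\delta=\epsilon^2/32$. The spectrum of $M$ lies in $[\sigma^2,9]$. The Chebyshev polynomial $p$ of degree $k$ for the interval $[\sigma^2+\delta,\sigma^2+\delta+9]$ is bounded by one there and satisfies $|p(\sigma^2)|\ge\frac12e^{ck\epsilon}$. Hence the Rayleigh quotient of $M$ at $p(M)b$ is at most

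$$
\sigma^2+\delta+108\,mn\,e^{-2ck\epsilon}.
$$

For some $k=O(\epsilon^{-1}\log n)$ this is at most $\sigma^2+\epsilon^2/16$.

The GKL method computes the minimum $\hat\sigma(\tau)$ of $\|(A-\tau I)x\|$ over unit vectors in the span of $b,Mb,\ldots,M^kb$. Therefore $\sigma\le\hat\sigma(\tau)\le\sigma+\epsilon/4$. At an arbitrary point of $\mathcal S$, define $\tilde\sigma$ to be $\epsilon/8$ plus the value of $\hat\sigma$ at the nearest chosen point. Since the inferior singular value has Lipschitz constant one, (7.1) follows.

The number $\hat\sigma(\tau)$ is determined by the moments $b^{\mathrm H}M^ib$ for $i\le2k+1$. If $A$ is normal, these equal $\|(A-\tau I)^ib\|^2$. They can then be computed for every $\tau$ from the single sequence $b,Ab,\ldots,A^{2k+1}b$. $\square$

By (7.1), the set $\{\tau\in\mathcal S:\tilde\sigma(\tau)\le\epsilon\}$ contains $\Lambda_{\epsilon/2}(A)\cap\mathcal S$ and is contained in $\Lambda_\epsilon(A)$. Since $\Lambda_\epsilon(A)$ lies in the disk $|\tau|\le2$, this gives all the upper bounds in Theorem 5.2.
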